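# Recovering the extremal index of a multivariate time series from its scale mixture

Claude

*Autonomous unpublished manuscript*

**Abstract:** A heavy-tailed stationary series $\mathbf Y$ is observed only after its entries have been multiplied by i.i.d. positive factors of known law. We ask how accurately $n$ observations determine the multivariate extremal index of $\mathbf Y$. The series ranges over a fixed, sufficiently large nonparametric class, defined by Pareto tails, strong mixing and convergence of maxima, each at a slow polynomial rate. We find the exact order of the minimax risk for three families of factors having a finite moment of order above the tail indices of $\mathbf Y$. It is $(\log n)^{-3}$ for uniform factors, $(\log n)^{-2-1/\gamma}$ for Beta$(\nu,\gamma)$ factors, $(\log n)^{-7/3}$ for log-Laplace factors, and $(\log n)^{-1}$ for Fréchet, gamma and half-normal factors. Thus ordinary smooth noise, which allows polynomial rates in classical deconvolution, allows only logarithmic ones for the clustering of extremes. A bound on the $q$th moment of the number of exceedances multiplies the first three rates by $(\log n)^{2-2q}$ and leaves the last unchanged. Over these classes, no absolutely continuous factor allows a polynomial rate.

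**Keywords:** multivariate extremal index, scale mixtures, deconvolution, minimax rates.

## 1 Introduction

Products of a heavy-tailed variable and a random multiplier serve as models for storm losses (Lescourret and Robert [13] 2006), reliability (Alpuim and Athayde [1] 1990), the volatility of stock indices (Ferreira and Canto e Castro [9] 2010) and series with missing values (Weissman and Cohen [24] 1995). Often the heavy-tailed variable is the one of interest and only the product is recorded.

We observe $\mathbf X_t=(X_{t1},\dots,X_{td})$, $t=1,\dots,n$, with $X_{tj}=Y_{tj}T_{tj}$, where

- (a) $\mathbf Y=\{(Y_{t1},\dots,Y_{td})\}_t$ is a stationary sequence of unknown law, with positive components and Pareto tails;
- (b) the $T_{tj}$ are i.i.d. copies of a variable $T>0$ of known law, independent of $\mathbf Y$.

Ferreira and Ferreira ([8], 2013), who also allow dependent factors, express the domain of attraction, the extremal index and the tail dependence of $\mathbf X$ in terms of $\mathbf Y$ and the factors. They note that their formulas lead to estimators when both ingredients are recorded, and that they had no data of this kind. This raises the inverse question: how much of the clustering of $\mathbf Y$ can be recovered from $\mathbf X$ alone?

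We answer it for the multivariate extremal index of $\mathbf Y$ in a given direction. We define a class $\mathcal Y_q$ of sequences and three types of factors (Section 2), construct an estimator (Section 3), prove matching lower bounds (Section 4) and treat the usual factor laws (Section 5). The class requires polynomial rates in the mixing condition, the tails and the convergence of maxima. It also bounds the $q$th moment of the number of exceedances in a block, which is no restriction when $q=1$. If its rate exponent is at most $1/3$ and its constant is large enough, the minimax risk has the following exact order.

| Type of factor | Example | Minimax risk |
|---|---|---|
| (E) ordinary smooth of order $\gamma$, singular at the upper endpoint | Beta$(\nu,\gamma)$, uniform | $(\log n)^{-2q-1/\gamma}$ |
| (I) ordinary smooth of order $\gamma>1$, with positive density | log-Laplace | $(\log n)^{-2q-1/(2\gamma-1)}$ |
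| (S) exponentially decaying Mellin transform | Fréchet, gamma, half-normal | $(\log n)^{-1}$ |

The first two exponents have a common origin. There are two laws for a cluster of $m$ nearly equal values that agree on any $\sqrt m$ positions and yet have different maxima. The noise hides the difference when $\sqrt m$ is of order $\log n$ and the values are too close to be separated by $\log n$ observations. Such clusters have weight $m^{-q}$ in the extremal index. The upper bound shows that no other configuration is harder.

With direct observations, the extremal index has asymptotically normal estimators (Robert [19] 2008, Berghaus and Bücher [3] 2018). For products, Damek *et al.* ([5], 2014) give conditions under which regular variation passes back to a factor, without rates. In deconvolution of fixed dimension, ordinary smooth errors give polynomial rates and supersmooth errors give logarithmic ones (Fan [7] 1991, Masry [15] 1991, Belomestny and Goldenshluger [2] 2020). Extremes under measurement error have been studied for marginal distributions (Goldenshluger and Tsybakov [10] 2004, Yue *et al.* [25] 2026). We know of no earlier rate, upper or lower, for the extremal index of a series observed with such noise.

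The closest problem mathematically is population recovery, where the probability of one binary string is estimated from corrupted strings (Polyanskiy *et al.* [18] 2017, De *et al.* [6] 2017). There the alphabet and the channel are fixed. Here the signal is continuous, and the resolution must adapt to the unknown size of each cluster. We borrow the alternating estimator of Good and Toulmin ([11], 1956), the idea of smoothing it (Orlitsky *et al.* [17] 2016), and the principle that inclusion–exclusion for $m$ events can be approximated at order $\sqrt m$ (Linial and Nisan [14] 1990). The lower bounds use the dual polynomial of Špalek ([22], 2008) and moment matching as in Lepski *et al.* ([12], 1999).

## 2 Preliminary results and deconvolution kernels

Fix a direction $\boldsymbol\tau\in(0,1]^d$ with $\sum_j\tau_j=1$, and constants $A\ge1$, $0<\rho\le1/3$, $0<\beta_-\le\beta_+$ and $q\ge1$. Given $c_j$ and $\beta_j$, put $u_j(x)=c_j(x/\tau_j)^{1/\beta_j}$ and $\mathbf u=(u_1,\dots,u_d)$. Let $\alpha(r)$ be the strong mixing coefficients of $\mathbf Y$, let $\mathbf M_r$ be the componentwise maximum of $\mathbf Y_1,\dots,\mathbf Y_r$, and let
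$$N_r(s)=\#\{(t,j):1\le t\le r,\ Y_{tj}>u_j(r/s)\}.$$

The class $\mathcal Y_q$ consists of the sequences $\mathbf Y$ for which there are $c_j\in[1/A,A]$, $\beta_j\in[\beta_-,\beta_+]$, $\lambda\in[1/d,1]$ and $\theta\in[0,1]$ such that, for all $r\ge1$,

- (Y1) $\alpha(r)\le Ar^{-\rho}$;
- (Y2) $|xP(Y_{1j}>c_jx^{1/\beta_j})-1|\le Ax^{-\rho}$ for $x\ge1$ and all $j$;
- (Y3) $|P(\mathbf M_r\le\mathbf u(rx))-e^{-\theta\lambda/x}|+|P(\mathbf Y_1\le\mathbf u(rx))^r-e^{-\lambda/x}|\le Ar^{-\rho}$ for $x\ge1/2$;
- (Y4) $\|N_r(s)\|_q\le2As$ for $s\ge1$.

Condition (Y3) is the definition of the multivariate extremal index $\theta=\theta_{\mathbf Y}(\boldsymbol\tau)$ (Nandagopalan [16] 1994), with a rate attached. For $q=1$, (Y4) follows from (Y2). The values $c_j,\beta_j,\lambda$ are unknown. We study
$$R_n=\inf_{\widehat\theta}\ \sup_{\mathbf Y\in\mathcal Y_q}E\big|\widehat\theta(\mathbf X_1,\dots,\mathbf X_n)-\theta\big|.$$
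The positive constants $c,C$ may change from line to line. They depend only on the constants of the class and on the law of $T$.

Let $\xi=\log T$ have density $f$. Put $\psi(s)=ET^s$ and $\Delta_\epsilon f(x)=f(x-\epsilon)-f(x)$. Each of the following conditions includes the requirement that $\psi$ be finite in a neighbourhood of a strip $\Sigma=\{-a\le\Re s\le b\}$, with $a>0$ and $b>\beta_+$.

- **(E)** $T\le1$. For some $\gamma>0$, $|\psi(s)|\ge c(1+|s|)^{-\gamma}$ on $\Re s\ge-a$, and $\|\Delta_\epsilon^pf\|_1\le C\epsilon^\gamma$ for some integer $p\ge1$ and all small $\epsilon$.
- **(I)** For some $\gamma>1$, $|\psi(s)|\asymp(1+|s|)^{-\gamma}$ on $\Sigma$, and $f(x)\ge c(e^{2ax}\wedge e^{-2bx})$.
- **(S)** $ce^{-C|s|}\le|\psi(s)|\le Ce^{-c|s|}$ on $\Sigma$.

Set $\kappa=\gamma$ under (E) and $\kappa=2\gamma-1$ under (I), and define
$$\delta(L)=L^{-2q-1/\kappa}\ \text{ under (E) and (I)},\qquad \delta(L)=L^{-1}\ \text{ under (S)}.$$
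Write $a'=a/\beta_+$, $b'=b/\beta_+>1$ and $\omega(y)=1\wedge e^{b'y}$. Observe that
$$\omega(y)\omega(z)\le\omega(y+z)\le\omega(y)(1\vee e^{b'z}).\tag{1}$$
Hence $E\omega(y+\beta\xi)\asymp\omega(y)$, uniformly in $y$ and in $\beta\in[\beta_-,\beta_+]$.

**Proposition 2.1** *Assume (E), (I) or (S). For $0<\epsilon\le1$ and $\beta\in[\beta_-,\beta_+]$ there are a random variable $\zeta$, whose law does not depend on $\beta$, and a real function $K=K_{\epsilon,\beta}$ such that*
$$EK(y+\beta\xi)=h_\epsilon(y):=P(y+\zeta>0),\qquad E\big[(1+\zeta^2/\epsilon^2)e^{b'|\zeta|}\big]\le C.\tag{2}$$
*Moreover,*

- *under (E), $|\zeta|\le\epsilon$ and $|K(x)|\le C\epsilon^{-\kappa}\mathbf 1\{x>0\}$;*
- *under (I), $|\zeta|\le\epsilon$ and $EK(y+\beta\xi)^2\le C\epsilon^{-\kappa}\omega(y)$;*
- *under (S), $|K(x)|\le e^{C/\epsilon}\omega(x)$.*

**Proof** Under (E) and (I), let $\zeta=-\epsilon V$, where $V$ has a fixed $C^\infty$ density supported in $[0,1]$. Integration by parts gives $|Ee^{s\zeta}|\le C_i(1+\epsilon|s|)^{-i}$ for every $i$ and $\Re s\ge-a'$.

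Under (S), let $\zeta$ have density proportional to $(\epsilon\sin(x/\epsilon)/x)^4e^{-x^2}$. The normalizing factor has order $1/\epsilon$, and the moment bound in (2) follows from $|\epsilon\sin(x/\epsilon)/x|\le1\wedge(\epsilon/|x|)$. This density is entire, and its modulus at $x+\mathrm iv$ is at most $C\epsilon^{-1}e^{4|v|/\epsilon+v^2-x^2}$. Moving the line of integration, we obtain $|Ee^{s\zeta}|\le e^{C_v/\epsilon-v|\Im s|}$ for every fixed $v>0$ and $-a'\le\Re s\le b'$.

Let $F(s)=Ee^{s\zeta}/(s\psi(\beta s))$ and
$$K(x)=\frac1{2\pi\mathrm i}\int_{\Re s=b'}e^{sx}F(s)\,ds=1+\frac1{2\pi\mathrm i}\int_{\Re s=-a'}e^{sx}F(s)\,ds.$$
The second equality is the residue theorem. Since $Ee^{s\zeta}/s$ is the two-sided Laplace transform of $h_\epsilon$, Fubini's theorem gives the identity in (2).

Under (S), $\int|F|\le e^{C/\epsilon}$ on both lines. The bound on $K$ follows from the first formula for $x\le0$ and from the second for $x>0$.

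Under (E), $\int|F|\le C\epsilon^{-\gamma}$ on the left line, which bounds $K$ for $x>0$. Sending the right line to $+\infty$ shows that $K(x)=0$ for $x<0$, and by continuity for $x=0$.

Under (I), $\int|F|^2\le C\epsilon^{1-2\gamma}$ on both lines. By Plancherel's theorem, $K_0(x)=K(x)-\mathbf 1\{x>0\}$ satisfies
$$\int K_0(x)^2(1\vee e^{-b'x})\,dx\le C\epsilon^{-\kappa}.$$
Fourier inversion on the boundary of $\Sigma$ gives $f(x)\le C(e^{ax}\wedge e^{-bx})$. So the density of $y+\beta\xi$ at $x$ is at most $C\omega(y-x)\le C\omega(y)(1\vee e^{-b'x})$. Together with $P(y+\beta\xi>0)\le C\omega(y)$, this proves the claim. $\square$

Write $[y]=(y\vee0)\wedge1$. The difference $|[y+\zeta]-[y]|$ is at most $|\zeta|\mathbf 1\{y+|\zeta|>0\}$. Thus (1) and (2) give
$$h_\epsilon(y)\le C\omega(y),\qquad E\big|[y+\zeta]-[y]\big|^i\le C\epsilon^i\omega(y),\quad i=1,2.\tag{3}$$

We shall use the Laguerre polynomials $\mathcal L_w(s)=\sum_i\binom wi(-s)^i/i!$. They satisfy $(se^{-s}\mathcal L_w')'=-we^{-s}\mathcal L_w$, and $|\mathcal L_w(s)|\le e^{s/2}$ for $s\ge0$ (Szegő [23] 1975, (5.1.2) and (7.21.3)). Take a $C^\infty$ function $\chi\ge0$, supported in $[-2,0]$, with $\sum_{k\in\mathbb Z}\chi(s-k)=1$. For integers $k\ge1$ and $w\ge0$, define
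$$\phi_k(w)=\int_0^\infty\tfrac34e^{-3s/4}\chi(s-k)\mathcal L_w(s)\,ds=\sum_{i\ge0}g_{ki}\binom wi .$$

**Proposition 2.2** *We have $\sum_{k\ge1}\phi_k(w)=(-1/3)^w$ and, for every integer $p\ge0$,*
$$|g_{ki}|\le Ce^{-k/2}\frac{k^i}{i!},\qquad|\phi_k(w)|\le C_pe^{-k/8}(1+w)^{-p}.$$

**Proof** Termwise integration gives $\int_0^\infty\frac34e^{-3s/4}\mathcal L_w(s)\,ds=(1-\frac43)^w$, and also the bound on $g_{ki}$. The operator $\mathcal D\varphi=s\varphi''+(1-s)\varphi'$ is symmetric for the measure $e^{-s}ds$, the boundary terms at $0$ vanishing because of the factor $s$. Since $\mathcal D\mathcal L_w=-w\mathcal L_w$,
$$(-w)^p\phi_k(w)=\int_0^\infty e^{-s}\mathcal L_w(s)\,\mathcal D^p\big(\tfrac34e^{s/4}\chi(s-k)\big)\,ds=O(k^pe^{-k/4}).\qquad\square$$

Two standard inequalities are used below. Rosenthal's inequality ([21], 1970) states that independent nonnegative variables satisfy
$$\Big\|\sum V_i\Big\|_q\le C_q\Big(\sum EV_i+\big(\sum EV_i^q\big)^{1/q}\Big).$$
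The covariance inequality states that $|\mathrm{Cov}(U,V)|\le4\alpha(r)\|U\|_\infty\|V\|_\infty$ when $U$ and $V$ depend on parts of the sequence that are $r$ apart.

## 3 Estimation of the multivariate extremal index

The main step is to estimate a smoothed indicator of the maximum of one block, with bounds that do not depend on the length of the block.

**Proposition 3.1** *Assume (E), (I) or (S). Let $x_l=y_l+\beta_l\xi_l$, $l=1,\dots,N$, where the $y_l$ are unknown constants, the $\beta_l\in[\beta_-,\beta_+]$ are known and the $\xi_l$ are independent copies of $\xi$. Put*
$$\Psi=\int_0^1\mathbf 1\{\max_ly_l\le u\}\,du,\qquad m=\sum_lE\omega(x_l)\asymp\sum_l\omega(y_l).$$
*For every $L\ge L_0$ there is a randomized statistic $G$ of $x_1,\dots,x_N$ such that*
$$|EG-\Psi|\le C\delta(L)(1+m)^q,\qquad EG^2\le e^{CL}.$$
*The constants $C$ and $L_0$ do not depend on $N$, the $y_l$ or the $\beta_l$.*

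**Proof** *Step 1: splitting the block.* Assign each index independently to a set $\mathcal I$ with probability $3/4$, and to a set $\mathcal J$ otherwise. Let $W(u)=\#\{l\in\mathcal I:y_l>u\}$. Each $y_l>u$ contributes a factor $\frac14-\frac34\cdot\frac13=0$ to $E(-1/3)^{W(u)}$. Therefore
$$\Psi=\sum_{k\ge1}E\int_0^1\phi_k(W(u))\,du .$$
The terms with $k>\sqrt L$ add up to $O(e^{-\sqrt L/8})$.

Let $E'$ denote expectation conditional on $\mathcal I$ and $(x_l)_{l\in\mathcal J}$. It suffices to construct, for each $k\le\sqrt L$, statistics $H(u)$, $0\le u\le1$, with
$$E\int_0^1|E'H(u)-\phi_k(W(u))|\,du\le Ck^Ce^{-k/8}\delta(L)(1+m)^q,\qquad EH(u)^2\le e^{CL}.\tag{4}$$
We then take for $G$ the sum over $k$ of the integrals $\int_0^1H(u)\,du$.

The observations in $\mathcal J$ measure the size of the block. Put
$$\widehat m=1+8\sum_{l\in\mathcal J}\omega(x_l),\qquad\eta=\frac kL\le L^{-1/2},\qquad\mu=\frac{k\widehat m}{L^2}\ge L^{-2}.$$
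The sum in $\widehat m$ is a sum of $N$ independent variables in $[0,1]$ with total mean $m/4$. The inequalities of Rosenthal and Chernoff give
$$E\widehat m^q\le C(1+m)^q,\qquad P(\widehat m<m)\le e^{-m/32}.\tag{5}$$

*Step 2: smoothing and truncation.* Let $e_i(K_\epsilon)$ be the $i$th elementary symmetric polynomial of the numbers $K_{\epsilon,\beta_l}(x_l-u)$, $l\in\mathcal I$. Define $e_i(h_\epsilon)$ in the same way from the $h_\epsilon(y_l-u)$. If $\epsilon\le1$ is a function of $\widehat m$, then $E'e_i(K_\epsilon)=e_i(h_\epsilon)$.

Take conditionally independent copies $\zeta_l$ of $\zeta$ and let $\widetilde W(u)=\#\{l\in\mathcal I:y_l+\zeta_l>u\}$. Then $\sum_ig_{ki}e_i(h_\epsilon)=E'\phi_k(\widetilde W(u))$. The integral $\int_0^1|\mathbf 1\{\widetilde W\ge w\}-\mathbf 1\{W\ge w\}|\,du$ is the distance between the $w$th largest of the $[y_l+\zeta_l]$ and the $w$th largest of the $[y_l]$. It is therefore at most $\max_l|[y_l+\zeta_l]-[y_l]|$. Also $\sum_w|\phi_k(w)-\phi_k(w-1)|\le Ce^{-k/8}$. Using (3) in case (S), we get
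$$\int_0^1\Big|\sum_ig_{ki}e_i(h_\epsilon)-\phi_k(W)\Big|\,du\le Ce^{-k/8}\times\begin{cases}\epsilon&\text{under (E), (I),}\\ \epsilon\sqrt m&\text{under (S).}\end{cases}\tag{6}$$

By (3), there is a constant $C_0$ such that, for $\epsilon\le1$ and $u\ge0$,
$$\sum_lh_\epsilon(y_l-u)\le\frac{C_0m}2,\qquad\sum_l\int_0^1|h_\epsilon(y_l-u)-\mathbf 1\{y_l>u\}|\,du\le\frac{C_0m\epsilon}2.\tag{7}$$
In particular $e_i(h_\epsilon)\le(C_0m)^i/i!$. For a large constant $B$ and a number $z\ge Bk$, put
$$D=\Big\lceil B\sqrt{k(\widehat m+z)}\Big\rceil,\qquad\Gamma=\sum_{i>D}i^2\,\frac{(C_0km)^i}{(i!)^2}.$$
If $m\le\widehat m+z$, the inequalities $i^2\le4^i$ and $i!\ge(i/e)^i$ give $\Gamma\le2^{-D}$. Otherwise $m>z\ge Bk$, and $\Gamma\le\exp(4\sqrt{C_0km})\le e^{m/64}$. By (5),
$$E\Gamma\le2^{-\sqrt z}+e^{-z/64}.\tag{8}$$

*Step 3: the statistic under (E) and (I).* Take $z=L$ and $\epsilon=\mu^q\eta^{1/\kappa}$. By (5), $E\epsilon\le Ck^C\delta(L)(1+m)^q$. If $\epsilon>1$, put $H=0$, at the price of an error $Ce^{-k/8}\le Ce^{-k/8}\epsilon$. If $\epsilon\le1$, put
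$$H_0(u)=\sum_{i\le D}g_{ki}e_i(K_\epsilon)\ \ \text{if }\mu\le1,\qquad H_0(u)=\sum_{i\ge0}g_{ki}e_i(K_\epsilon)\ \ \text{if }\mu>1.$$
The omitted terms have conditional mean at most $Ce^{-k/2}\Gamma$ in absolute value. So (6) and (8) give the first bound in (4) for $H_0$.

Let $R=1\vee\mu^{-q\kappa}$, so that $\epsilon^{-\kappa}\le R/\eta$. When $\mu\le1$ we have $D\le1+BL(\sqrt\mu+L^{-1/4})$. Since $\sqrt\mu\log(1/\mu)$ is bounded and $\log(1/\mu)\le2\log L$, it follows that
$$R^D\le e^{CL}.\tag{9}$$

*Step 4: completion under (E).* Let $\nu$ be the number of all $x_l$ above $u$, and let $\nu_{\mathcal J}$ be the number of those with $l\in\mathcal J$. Take $H=H_0\mathbf 1\{\nu_{\mathcal J}\le L\}$. The indicator adds at most $E[|\phi_k(W)|;\nu_{\mathcal J}>L]$ to the error. Since $x_l\le y_l$, this term vanishes unless more than $L$ of the $y_l$ exceed $u$. In that case $W$ is binomial with more than $L$ trials, and the term is at most $C_pe^{-k/8}L^{-p}$ for every $p$. The first bound in (4) is preserved.

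By Proposition 2.1, $|e_i(K_\epsilon)|\le(C\nu R/\eta)^i/i!$. Using (9) and $k/\eta=L$, we obtain
$$|H_0|\le e^{CL}\sum_i\frac{(CL\nu)^i}{(i!)^2}\le\exp\big(CL+C\sqrt{L\nu}\big).$$
Given all the $x_l$, the variable $\nu_{\mathcal J}$ is binomial with parameters $\nu$ and $1/4$. So the conditional probability of $\nu_{\mathcal J}\le L$ is at most $2^L(7/8)^\nu$. Hence
$$EH^2\le e^{CL}\max_{\nu\ge0}(7/8)^\nu e^{C\sqrt{L\nu}}\le e^{CL}.$$

*Step 5: completion under (I).* Take $H=H_0$. For complex $z$, let
$$\Pi(z)=\prod_{l\in\mathcal I}\big(1-zK_{\epsilon,\beta_l}(x_l-u)\big)=\sum_i(-z)^ie_i(K_\epsilon).$$
Independence and Proposition 2.1 give
$$E'|\Pi(z)|^2\le\prod_{l\in\mathcal I}\big(|1-zh_\epsilon(y_l-u)|^2+C|z|^2\epsilon^{-\kappa}\omega(y_l)\big).\tag{10}$$
We claim that
$$E'H^2\le\exp\Big(CL+\frac{C\eta m}{1\vee\mu}\Big).\tag{11}$$

Suppose first that $\mu\le1$. On the circle $|z|=\eta/R$, the right side of (10) is at most $e^{C\eta m}$. Cauchy's formula gives $(E'e_i(K_\epsilon)^2)^{1/2}\le(R/\eta)^ie^{C\eta m}$. Summing against $|g_{ki}|$ and using (9) proves (11).

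Suppose now that $\mu>1$. Then
$$H=\int_0^\infty\tfrac34e^{-3s/4}\chi(s-k)\,\frac1{2\pi\mathrm i}\oint e^{s/z}\,\Pi(z)\,\frac{dz}z\,ds.$$
We integrate over the circle with centre $\eta$ and radius $\eta+\sigma$, where $\sigma=\eta/(1+\eta m)$. On this circle,
$$\Re(1/z)\le\frac1{2\eta},\qquad\sigma\le|z|\le3\eta,\qquad|1-zh|\le1+\sigma h\quad(0\le h\le1).$$
We have $\sigma m\le1$. Since $q\kappa\ge1$, we also have $\eta^2\epsilon^{-\kappa}\le\eta/\mu$. So the right side of (10) is at most $Ce^{C\eta m/\mu}$, and Minkowski's inequality yields
$$(E'H^2)^{1/2}\le Ce^{L/2}(2+\eta m)e^{C\eta m/\mu}.$$
Finally, $\epsilon\le1$ forces $\mu\le L$, so $2+\eta m\le2Le^{\eta m/\mu}$. This proves (11).

If $m\le\widehat m$, then $\eta m\le L\mu$ and the right side of (11) is at most $e^{CL}$. The complementary event has probability at most $e^{-m/32}$, and $C\eta\le1/32$ for large $L$. Hence $EH^2\le e^{CL}$.

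*Step 6: the case (S).* Take $z=Bk$ in the definition of $D$, and put $\epsilon=D/L$ and $\epsilon_i=(i\vee D)/L$. If $D>L$, put $H=0$, with an error at most $Ce^{-k/8}D/L$. Otherwise put
$$H(u)=\sum_{i\le L}g_{ki}e_i(K_{\epsilon_i}).$$
We compare $E'H$ with $\sum_ig_{ki}e_i(h_\epsilon)$. The terms with $i\le D$ coincide. For $D<i\le L$, replacing one argument at a time and using (7) gives
$$\int_0^1|e_i(h_{\epsilon_i})-e_i(h_\epsilon)|\,du\le\frac{(C_0m)^{i-1}}{(i-1)!}\,C_0m\,\frac iL=\frac{i^2}L\,\frac{(C_0m)^i}{i!}.$$
The same bound holds for $e_i(h_\epsilon)$ itself when $i>L$. With (6), the total error is at most $Ce^{-k/8}(D\sqrt m+D+\Gamma)/L$. Since $ED\le Ck\sqrt{1+m}$ and $E\Gamma\le2$, the first bound in (4) follows.

Let $U=\sum_{l\in\mathcal I}\omega(x_l)$. Then $|e_i(K_{\epsilon_i})|\le e^{Ci/\epsilon_i}U^i/i!\le e^{CL}U^i/i!$, so
$$H^2\le e^{CL+4\sqrt{kU}}\le e^{CL+\eta U}.$$
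We have $E'e^{\eta U}\le e^{2\eta m}$, and $D\le L$ implies $\mu\le1$. Thus (11) holds, and we conclude as in Step 5. $\square$

**Theorem 3.2** *Assume (E), (I) or (S). Then $R_n\le C\delta(\log n)$ for all large $n$.*

**Proof** Let $L=c_0\log n$, with $c_0$ fixed below, and write $\delta=\delta(L)$. Adjoining independent i.i.d. variables to $\mathbf Y$, such as the factors or the randomization, does not increase its mixing coefficients.

*The margins.* Put $\rho'=\rho\wedge(b'-1)$. Condition (Y2) holds for all $x>0$ with $\rho'$ in place of $\rho$. Conditioning on the factor gives
$$P(X_{1j}>z)=\psi(\beta_j)(c_j/z)^{\beta_j}\big(1+O(z^{-\beta_j\rho'})\big).$$
Take $z=n^{\rho/(4\beta_+)}$. The probabilities of exceeding $z$ and $2z$ are at least $cn^{-\rho/4}$, and their empirical versions have variance $O(n^{-\rho})$ by (Y1). Solving the two resulting equations for $\beta_j$ and $c_j$ gives estimators with error $O(n^{-c})$, outside an event of probability $O(n^{-c})$.

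Round these estimators to grids of mesh $\delta/L$ in the parameter ranges. Outside the exceptional event, the rounded vector takes one of at most $3^{2d}$ deterministic values, each within $2\delta/L$ of the truth in every coordinate. The loss is bounded by $1$. It therefore suffices to bound the risk when one such value $(c_j',\beta_j')_j$ is fixed. Let $\mathbf u'$ be the corresponding levels.

*The blocks.* Let $v=\lceil n^{1/4}\rceil$ and $r=\lfloor n^{\rho/(8\lceil q\rceil)}\rfloor$. Then $r^{\lceil q\rceil}\alpha(v)=O(n^{-\rho/8})$. Cut the sample into stretches of length $rv$, of which there are at least $cn^{1/2}$. From each stretch take a *consecutive* block, at times $1,\dots,r$, and a *spaced* block, at times $v,2v,\dots,rv$. Conditionally on $\mathbf Y$, apply Proposition 3.1 to the $rd$ numbers
$$x_{tj}=\beta_j'\log\frac{X_{tj}}{u_j'(r)}=y_{tj}+\beta_j'\log T_{tj}$$
of each block.

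For $0\le u\le1$ we have $\mathbf u(re^{u-C\delta})\le\mathbf u'(re^u)\le\mathbf u(re^{u+C\delta})$. Put $\Phi(z)=\int_0^1\exp(-ze^{-u})\,du$. By (Y3), $E\Psi=\Phi(\theta\lambda)+O(\delta)$ for a consecutive block. For a spaced block, the probability that all values lie below given levels differs by at most $r\alpha(v)$ from its value under independence. Hence $E\Psi=\Phi(\lambda)+O(\delta)$ there.

We next check that $E(1+m)^q\le C$. Let $y^*_{tj}$ be defined like $y_{tj}$, with the true parameters, and fix $b''\in(1,b')$. For large $n$ we have $\omega(y_{tj})\le C(1\wedge e^{b''y^*_{tj}})$. For a consecutive block this gives $m\le C\sum_{i\ge0}e^{-b''i}N_r(e^i)$, and (Y4) applies. For a spaced block, $m$ is a sum of $r$ bounded terms with means $O(1/r)$, by (Y2). Expanding $Em^{\lceil q\rceil}$ and applying the covariance inequality to each product gives $Em^{\lceil q\rceil}\le C+Cr^{\lceil q\rceil}\alpha(v)\le C$.

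*Averaging.* Let $C_1\ge1$ be the constant in $EG^2\le e^{C_1L}$, which does not depend on $c_0$. Replace $G$ by $G\mathbf 1\{|G|\le e^{2C_1L}\}$. This changes its mean by at most $e^{-C_1L}$. By the covariance inequality, the average of these statistics over the stretches has variance at most $Ce^{4C_1L}n^{-\rho/4}$. For $c_0=\rho/(32C_1)$, this is $O(n^{-\rho/8})$.

The two averages thus estimate $\Phi(\theta\lambda)$ and $\Phi(\lambda)$ with mean absolute error $O(\delta)$. We have $\Phi'\le-c$ on $[0,1]$. Project the averages on $\Phi([0,1])$ and $\Phi([1/d,1])$, respectively, invert $\Phi$, take the ratio and truncate it at $1$. The result estimates $\theta$ with risk $O(\delta)$. Averaging over the randomization does not increase the risk. $\square$

**Remark 3.3** If $T\equiv1$, we may take $G=\Psi$ and a grid of polynomially small mesh. The same proof then gives $R_n=O(n^{-c})$. The logarithmic lower bounds that follow are therefore caused by the factors.

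## 4 Lower bounds

The least favourable sequences are regenerative. The treatment of their maxima follows Rootzén ([20], 1988), but we need bounds that are uniform in the law of a cycle.

Let $\mathcal C$ be a random finite string of positive numbers, with length $\ell$ and largest entry $\mathcal C^*$. Let $Y^\circ$ be the stationary concatenation of independent copies of $\mathcal C$. Thus the cycle covering time $0$ is length-biased, and the origin is uniform within it. Define $\mathbf Y$ by $Y_{t1}=(Y_t^\circ)^{1/\beta_+}$, the other components being i.i.d. Pareto with index $\beta_+$ and independent of $Y^\circ$.

**Proposition 4.1** *Suppose that $P(\ell=1)\ge1/4$, $P(\ell=2)\ge1/4$ and $E\ell^{q+1}\le C_2$. Suppose also that, for some $c_*\in[1/2,2]$ and $\theta_\circ\in[0,1]$ and all $x\ge1$,*
$$xE[\ell^q;\mathcal C^*>x]\le C_2,\qquad|xP(Y_1^\circ>c_*x)-1|+\Big|\frac{xP(\mathcal C^*>c_*x)}{E\ell}-\theta_\circ\Big|\le\frac{C_2}x .$$
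*Then $\mathbf Y\in\mathcal Y_q$, with $\theta=1-\tau_1+\tau_1\theta_\circ$, as soon as $A$ exceeds a constant depending only on $C_2,\boldsymbol\tau,\beta_+$ and $q$.*

**Proof** Only the first component needs attention. Condition (Y2) and the second part of (Y3), with $\lambda=1$, follow from the assumption on $Y_1^\circ$. Let $V\ge1$ be the starting time of the first cycle after time $0$, so that $EV\le E\ell^2$. Let $S_\nu$ be the total length of the $\nu$ cycles that start from $V$.

For (Y1), observe that with probability $1/2$ a cycle length can be generated as a fair choice between $1$ and $2$. Conditioning on which lengths are so generated, and on the others, gives $d_{TV}(S_\nu,S_\nu+1)\le C\nu^{-1/2}$. Take $\nu=\lfloor r/(2E\ell)\rfloor$. Two copies with delays $V$ and $V'$ can be coupled so that they start a cycle together at time $V+S_\nu$ and agree afterwards, except with probability $C|V-V'|\nu^{-1/2}$. Also $P(V+S_\nu>r)=O(1/r)$. Averaging over the past and over an independent stationary copy gives $\alpha(r)=O(r^{-1/2})$.

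For (Y3), take $\nu=\lfloor r/E\ell\rfloor$ and the level $c_*rx/\tau_1$. The first $\nu$ cycles stay below this level with probability $e^{-\theta_\circ\tau_1/x}+O(1/r)$. By the inequalities of Markov and Chebyshev, except with probability $O(r^{-1/3})$, the interval they cover differs from $[1,r]$ only within distance $r^{2/3}$ of $1$ or of $r$. An exceedance occurs in those ranges with probability $O(r^{-1/3})$.

For (Y4), the number of exceedances is at most the length of the cycle covering $0$ plus the numbers of exceedances in the next $r$ cycles. The first term has $q$th moment at most $E\ell^{q+1}$. The others are independent, with first and $q$th moments $O(s/r)$. Rosenthal's inequality completes the proof. $\square$

The case $v=1$ of the next result is due to Špalek ([22], 2008).

**Proposition 4.2** *For integers $k\ge2$ and $v\ge1$ there are laws $P_0,P_1$ on $\{0,1,\dots,vk^2\}$ with equal moments up to order $vk$, such that $P_0(\{0\})\ge18^{-v}$ and $P_1(\{0\})=0$.*

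**Proof** With $\mathrm D_x$ denoting the unit mass at $x$, let
$$\varsigma=\binom{2k}k^{-1}\sum_{|i|\le k}(-1)^i\binom{2k}{k+i}\frac{\mathrm D_{i^2}-\mathrm D_2}{2-i^2}.$$
If $P$ is a polynomial of degree at most $k$, then $(P(i^2)-P(2))/(2-i^2)$ is a polynomial in $i$ of degree less than $2k$. Hence $\int P\,d\varsigma=0$. Moreover $\varsigma(\{0\})=1/2$, and the total variation of $\varsigma$ is at most $2\sum_{i\in\mathbb Z}|2-i^2|^{-1}\le9$.

The convolution power $\varsigma^{*v}$ annihilates polynomials of degree at most $vk$, has mass $2^{-v}$ at $0$, and has total variation at most $9^v$. Take its normalized positive and negative parts. $\square$

**Theorem 4.3** *There is $A_0=A_0(\boldsymbol\tau,\beta_+,q)$ such that the following hold for $A\ge A_0$.*

1. *Under (E), (I) or (S), $R_n\ge c\,\delta(\log n)$ for all large $n$.*
2. *For every absolutely continuous $T>0$ and every $\varepsilon>0$, $n^\varepsilon R_n\to\infty$.*

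**Proof** We use the two-point bound: if two members of $\mathcal Y_q$ have indices $\theta_0,\theta_1$, and their observations are at total variation distance at most $1/2$, then $R_n\ge|\theta_0-\theta_1|/4$. Write $\beta=\beta_+$, and let $Z$ satisfy $P(Z>z)=1/z$ for $z\ge1$.

*Step 1: cycles with rare long clusters.* Let $Q$ be an exchangeable vector in $[1,2]^m$, with $m\ge4$, independent of $Z$. Define
$$\pi_3(z)=\frac{\mathbf 1\{z>m\}}{8m^q},\qquad g(z)=\frac m{8m^q}E[Q_1;z>mQ_1]\le\frac14,$$
and put $\pi_2=\frac12+\pi_3-g$ and $\pi_1=1-\pi_2-\pi_3$. Both $\pi_1$ and $\pi_2$ are at least $1/4$. Given $Z=z$, the cycle is $(z)$, $(z,z)$ or $zQ$, with probabilities $\pi_1(z)$, $\pi_2(z)$ and $\pi_3(z)$.

The entries of a cycle have intensity $(\pi_1+2\pi_2+g)(z)\,z^{-2}=\frac32z^{-2}$ on $z>1$. Thus $E\ell=3/2$, and $Y_1^\circ$ has the law of $Z$. With $Q^*=\max_lQ_l$, we have
$$xP(\mathcal C^*>x)=1+\frac{EQ^*-1}{8m^q}\qquad(x\ge2m).$$
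For $1\le x<2m$ the left side lies in $[1,1+1/(8m^q)]$. A long cycle has probability $1/(8m^{q+1})$, and $E[\ell^q;\mathcal C^*>x]\le(2^q+1)/x$. So Proposition 4.1 applies, with $c_*=1$, with $C_2$ depending only on $q$, and with
$$\theta_\circ=\frac23\Big(1+\frac{EQ^*-1}{8m^q}\Big).\tag{12}$$

*Step 2: two laws for $Q$.* Fix integers $p,B\ge1$ and a number $\epsilon>0$ with $p\beta\epsilon\le\log2$. Let $m=Bvk^2$. Draw $w$ from the law $P_0$ or $P_1$ of Proposition 4.2, and let $\sigma\in\{0,1\}^m$ be uniform among the vectors with $Bw$ ones. The probability of a given pattern on $vk$ coordinates is a polynomial in $w$ of degree at most $vk$. So any $vk$ coordinates of $\sigma$ have the same law under the two hypotheses.

Given $\sigma$, draw independent variables $U_l$ with $P(U_l=p-i)=2^{1-p}\binom pi$. Here $i$ ranges over the even integers in $[0,p]$ if $\sigma_l=1$, and over the odd ones if $\sigma_l=0$. Put $Q_l=e^{\beta\epsilon U_l}$. The law of $Q_1$ is the same under both hypotheses, and hence so are $\pi_1,\pi_2,\pi_3$.

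Let $\vartheta=e^{p\beta\epsilon}-e^{(p-1)\beta\epsilon}\ge\beta\epsilon$. The value $U_l=p$ is impossible when $w=0$. When $w\ge1$, it is missed with probability at most $(1-2^{1-p})^B$. Since $e^{p\beta\epsilon}-1\le p\vartheta$, the means of $Q^*$ under $P_1$ and $P_0$ satisfy
$$E_1Q^*-E_0Q^*\ge\vartheta\big(18^{-v}-p(1-2^{1-p})^B\big).\tag{13}$$

*Step 3: the distance between the observations.* Let $f_0$ and $f_1$ be the densities of $\epsilon U_l+\xi$ given $\sigma_l=0$ and $\sigma_l=1$. Then $f_1-f_0=2^{1-p}\Delta_\epsilon^pf$ and $f_0+f_1\ge2^{1-p}f$. Put
$$\bar f=\frac{f_0+f_1}2,\qquad\varphi=\frac{f_1-f_0}{f_1+f_0},\qquad\Lambda=\int\varphi^2\bar f .$$
The logarithms of the observations in a long cycle, less $\beta^{-1}\log Z$, have density $E\prod_l(1+(2\sigma_l-1)\varphi(x_l))$ with respect to $\bar f^{\otimes m}$.

Expand this product. The terms are orthogonal, because $\int\varphi\bar f=0$. Those of degree at most $vk$ are the same under the two hypotheses, and the other coefficients differ by at most $2$. The total variation distance for one long cycle is therefore at most
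$$\Big(\sum_{i>vk}\binom mi\Lambda^i\Big)^{1/2}\le\big(2^{-vk}e^{2m\Lambda}\big)^{1/2}\le e^{-vk/5},\qquad\text{provided }\Lambda\le\frac1{8Bk}.$$

The types of the cycles, their values of $Z$ and the position of the origin have the same law under both hypotheses. Given these, the patterns are independent, and at most $n$ cycles meet the sample. So the two samples are at distance at most $ne^{-vk/5}$, which is at most $1/n$ if $vk\ge10\log n$.

*Step 4: the cases (E) and (I).* Under (E), take the integer $p$ from that condition. Then $\Lambda\le\frac12\|f_1-f_0\|_1\le C\epsilon^\gamma$. Under (I), take any integer $p\ge\gamma$. The lower bound on $f$ and Plancherel's theorem on the two boundary lines of $\Sigma$ give
$$\Lambda\le C\int(\Delta_\epsilon^pf)^2(e^{-2ax}+e^{2bx})\,dx\le C\int_1^\infty(1\wedge\epsilon s)^{2p}s^{-2\gamma}\,ds\le C\epsilon^{2\gamma-1}.$$
In both cases $\Lambda\le C\epsilon^\kappa$.

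Choose $v=1$, $k=\lceil10\log n\rceil$, a constant $B$ with $p(1-2^{1-p})^B\le1/36$, and $\epsilon=ck^{-1/\kappa}$ with $c$ small. Step 3 applies. By (12) and (13), the two indices differ by at least $c\epsilon m^{-q}\ge c(\log n)^{-2q-1/\kappa}$.

*Step 5: an arbitrary density.* Take $p=B=1$ and fix $k\ge2$. Translation is continuous in $L^1$, so a fixed small $\epsilon$ gives $\Lambda\le\frac12\|\Delta_\epsilon f\|_1\le1/(8k)$. With $v=\lceil10k^{-1}\log n\rceil$, the indices differ by at least $c_k18^{-v}v^{-q}\ge c_k'n^{-30/k}$. As $k$ is arbitrary, the second assertion follows.

*Step 6: the case (S).* Short clusters suffice here. Let the cycle be $(Z)$ or $(Z,ZQ)$, with probability $1/2$ each, where $Q\in[1-\epsilon_0,1+\epsilon_0]$ is independent of $Z$ and $\epsilon_0\le1/2$ is fixed below. Proposition 4.1 applies with
$$c_*=\frac{2+EQ}3,\qquad\theta_\circ=\frac{1+E(1\vee Q)}{2+EQ}.$$

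By Bernstein's theorem ([4], 1914), the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $k$ is at least $c/k$. By the Hahn–Banach and Riesz theorems, there are thus two laws for $Q$ with equal moments up to order $k$ whose values of $E|Q-1|$ differ by at least $c\epsilon_0/k$. Since $2(1\vee Q)=1+Q+|Q-1|$, their indices differ by at least $c/k$.

Fourier inversion on the boundary of $\Sigma$ shows that, for $\epsilon_0$ small, $z\mapsto f(x-\beta^{-1}\log z)$ is analytic on $|z-1|\le2\epsilon_0$, with modulus at most $C(e^{ax}\wedge e^{-bx})$. On the range of $Q$, it differs from its Taylor polynomial of degree $k$ at $1$ by at most $C2^{-k}(e^{ax}\wedge e^{-bx})$. So the two laws of $\beta^{-1}\log Q+\xi$ are at distance at most $C2^{-k}$. Conditioning as in Step 3 and taking $k=\lceil10\log n\rceil$ gives $R_n\ge c/\log n$. $\square$

**Corollary 4.4** *For $0<\rho\le1/3$, $q\ge1$ and $A\ge A_0$,*
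$$R_n\asymp\begin{cases}(\log n)^{-2q-1/\gamma}&\text{under (E)},\\ (\log n)^{-2q-1/(2\gamma-1)}&\text{under (I)},\\ (\log n)^{-1}&\text{under (S)}.\end{cases}$$

**Remark 4.5** Theorem 4.3 remains true if the observations are further multiplied by any independent sequence of fixed law, whatever its serial and cross-sectional dependence. Such a multiplication cannot increase total variation distance. The upper bound does use the independence of the factors.

## 5 Some particular cases

The class $\mathcal Y_q$ is as in Corollary 4.4 throughout this section.

**Example 1** (Uniform and beta factors) If $T$ is Beta$(\nu,\gamma)$, then
$$\psi(s)=\frac{\Gamma(\nu+\gamma)\Gamma(\nu+s)}{\Gamma(\nu)\Gamma(\nu+\gamma+s)}.$$
This has no zeros on $\Re s\ge-\nu/2$, and it has order $(1+|s|)^{-\gamma}$ there by Stirling's formula. The density $f(x)$ is proportional to $e^{\nu x}(1-e^x)^{\gamma-1}$ on $x<0$. Its $p$th derivative is $O(|x|^{\gamma-1-p})$ near $0$ and decays exponentially at $-\infty$. For $p>\gamma$, treating $|x|\le2p\epsilon$ and its complement separately gives $\|\Delta_\epsilon^pf\|_1\le C\epsilon^\gamma$.

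Hence (E) holds and $R_n\asymp(\log n)^{-2q-1/\gamma}$. Uniform factors are those used for financial series in [9] and [8]. For them, with no moment condition on the clusters,
$$R_n\asymp(\log n)^{-3}.$$

**Example 2** (Log-Laplace factors) Let $f(x)=\frac\nu2e^{-\nu|x|}$ with $\nu>\beta_+$. Then $\psi(s)=\nu^2/(\nu^2-s^2)$, and (I) holds with $\gamma=2$ and any $a=b\in(\beta_+\vee\frac\nu2,\nu)$. Therefore $R_n\asymp(\log n)^{-2q-1/3}$. On the logarithmic scale this is a series with exponential tails observed with additive Laplace errors. Comparison with Example 1 for $\gamma=2$ shows that the decay of $\psi$ alone does not determine the rate.

**Example 3** (Fréchet, gamma and half-normal factors) Fréchet factors of shape $\nu$ produce the multivariate Gumbel model in [8], and they have $\psi(s)=\Gamma(1-s/\nu)$ at unit scale. Gamma factors have $\psi(s)=\Gamma(\nu+s)/\Gamma(\nu)$. Half-normal factors, which describe absolute returns in a stochastic volatility model with Gaussian innovations, have $\psi(s)=2^{s/2}\Gamma((s+1)/2)/\sqrt\pi$. By Stirling's formula all three satisfy (S), provided that $\nu>\beta_+$ in the Fréchet case. Thus $R_n\asymp1/\log n$ for every $q$.

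These are worst-case rates. The lower bounds under (E) and (I) use clusters of length of order $(\log n)^2$. They do not apply to parametric families, or to classes with a fixed bound on the length of a cluster. Factors with atoms, such as Bernoulli thinning, are not covered, and for lognormal factors only the second part of Theorem 4.3 applies.
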